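# Global and Exact Isoline Tracking in Unknown Scalar Fields with One-Bit Concentration Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study isoline tracking by a Dubins vehicle with a bounded turn rate, when each measurement only tells whether the concentration is below the desired level. The field is static, and the kinematics and the bits are exact. Suppose that the isoline is compact, that near it the field is $C^m$ ($m\ge2$) with nonzero gradient, and that one of its components is everywhere less curved than the tightest turn of the vehicle. Elsewhere the field need only be continuous. For any $\lambda>0$, we construct a controller that needs no bounds on the field, reads $O(e^{\lambda t})$ bits by time $t$, and has tracking error $O(e^{-m\lambda t})$ from *every* initial pose. Its turn rate has finitely many jumps and, for $m\ge3$, converges to the ideal one. No deterministic controller with the same order of samples guarantees a faster rate, even with GPS and real-valued samples. The curvature condition is necessary up to the case of equality. If all components satisfy it, a tuned version with a small fixed sampling period $h$ has steady-state error $O(h^m)$. This improves to $O(e^{-c/\sqrt h})$ in analytic fields and to zero in circular fields.

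*Key words:* Scalar field, isoline tracking, binary sensor, sigma-delta modulation, global convergence.

## 1 Introduction

In isoline tracking, a vehicle must find the curve on which an unknown scalar field takes a given value, and then travel along it. The edge of an oil spill, an algal bloom or a polluted air mass can be monitored in this way. Circling a target by range measurements is the special case of a circular field.

Existing methods differ mainly in what the vehicle measures. When the gradient is known, the vehicle can follow a guiding vector field (Kapitanyuk et al. 2018), and a formation of vehicles can estimate the gradient from simultaneous readings (Zhang & Leonard 2010).

A single vehicle without GPS usually relies on the concentration and its time derivative. Baronov & Baillieul (2007) prove local convergence of a PD law in a radial harmonic field. Matveev et al. (2012) obtain exact tracking with a bounded turn rate by a discontinuous sliding mode law. This line of work has been extended to time-varying fields (Matveev et al. 2015) and changing media (Matveev et al. 2024). Theorem 4.1 of Matveev et al. (2015) is nonlocal but not global. It needs a zone between two levels that contains the desired isoline and both initial turning discs, has no critical point, and consists of isolines that the vehicle can follow. Its gains must also satisfy inequalities that involve the field.

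Our starting point is the continuous PI-like law of Dong & You (2020), who impose no limit on the turn rate. In a circular field, they obtain global convergence with an offset, and local convergence without one. In a general $C^2$ field, they obtain a steady-state error inversely proportional to the gain, for a restricted set of initial headings. Their obstacle to exactness is that the turn rate needed to stay on the isoline is unknown and varies along it.

Bang-bang laws use only the side of the isoline on which the vehicle lies (Jin & Bertozzi 2007, Joshi et al. 2009). They zigzag across the curve, and we are not aware of an exact convergence result for them.

In this paper, we show that samples of this one bit suffice for tracking that is both global and exact.

1. If a compact regular $C^m$ isoline has a component with curvature strictly below the limit of the vehicle, one controller tracks it exponentially from every pose (Theorem 8). Extrema, saddles and plateaus away from the isoline are allowed. For $m\ge3$, the control converges to the unknown turn rate mentioned above.
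2. The curvature condition is necessary up to equality, and the rate is optimal among deterministic controllers with the same order of samples (Propositions 11 and 12).
3. With a small fixed sampling period and tuned parameters, we bound the steady-state error from every pose, provided that all components meet the curvature condition (Proposition 4 and Corollary 6).

The main idea is to make the vehicle and the field act together as a one-bit sigma-delta modulator. Stable modulators of arbitrary order are due to Daubechies & DeVore (2003). We borrow the quadratically spaced taps and the $\ell^1$ stability argument from Güntürk (2003); see also Deift et al. (2011). The shrinking quantization step follows Brockett & Liberzon (2000), and switching through a countable list of controllers goes back to Mårtensson (1985). What we add is the realization of such a loop by a nonholonomic vehicle with an arbitrarily small turning margin, and an online test that certifies the optimal rate.

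Unlike Matveev et al. (2015, 2024), we treat only static fields and undisturbed kinematics. In Theorem 8 the sampling rate grows without bound, and the length of the transient is not estimated.

Section 2 states the problem and Section 3 gives the controller. Circular and smooth fields are treated in Sections 4 and 5. Section 6 proves the lower bounds, Section 7 covers other vehicles, and Section 8 concludes.

## 2 Problem Formulation

Consider the Dubins vehicle
$$\dot{\boldsymbol p}=v[\cos\theta,\ \sin\theta]',\qquad \dot\theta=\omega,\qquad |\omega|\le\bar\omega. \tag{1}$$
We choose the units of length and time so that $v=\bar\omega=1$. For a field $F:\mathbb R^2\to\mathbb R$ and a level $s_d$, let $s(t)=F(\boldsymbol p(t))$ and $\mathcal L=\{\boldsymbol p\mid F(\boldsymbol p)=s_d\}$. At instants selected by the controller, the sensor returns the bit
$$q(t)=\begin{cases}1,& s(t)\ge s_d,\\-1,& s(t)<s_d.\end{cases} \tag{2}$$
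The controller knows its own commands, and measures neither position nor heading. The objective is
$$\lim_{t\to\infty}\operatorname{dist}(\boldsymbol p(t),\mathcal L)=0. \tag{3}$$

**Assumption 1.** $F$ is continuous, and $\mathcal L$ is nonempty and compact. In a neighborhood of $\mathcal L$, $F$ is $C^m$ for an integer $m\ge2$, and $\nabla F\ne0$.

Then (3) implies $s(t)\to s_d$, and $\mathcal L$ is a finite union of disjoint simple closed $C^m$ curves. Parametrize a component $\mathcal C$ periodically by arc length as $\boldsymbol\gamma(\ell)$, with $F>s_d$ on its left. Let $\boldsymbol N(\ell)$ be its left unit normal and $\kappa(\ell)$ its signed curvature, and put
$$\kappa^*=\max|\kappa|,\qquad M_j=\max|\kappa^{(j)}|/j!.$$
We call $\mathcal C$ *admissible* if $\kappa^*<1$. In the original units, this reads $\kappa^*<\bar\omega/v$.

Fix a sufficiently small $\rho>0$ with $\rho\kappa^*\le1/2$. Each point in the tube of radius $\rho$ around $\mathcal C$ is uniquely written as $\boldsymbol p=\boldsymbol\gamma(\ell)+y\boldsymbol N(\ell)$ with $|y|\le\rho$. There, $F-s_d$ has the sign of $y$ and is $O(|y|)$. If $\phi$ is the angle from the tangent to the heading, then
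$$\dot y=\sin\phi,\qquad \dot\ell=\frac{\cos\phi}{1-\kappa y},\qquad \dot\phi=\omega-\kappa\dot\ell. \tag{4}$$
It follows that
$$\omega-\ddot y-\kappa=\omega(1-\cos\phi)+\kappa\,\frac{\kappa y-\sin^2\phi}{1-\kappa y}.$$
Let $E=|y|+\dot y^2$. If $|\phi|\le\pi/2$, then $1-\cos\phi\le\dot y^2$. If also $|\omega|\le1$, we obtain in the tube
$$|\omega-\ddot y-\kappa(\ell)|\le c_0E,\qquad |\dot\ell-1|\le c_0E,\qquad |\dot\ell|\le2, \tag{5}$$
where $c_0=3\max\{1,\kappa^*\}^2$. Thus $c_0=3$ for an admissible component. Both (4) and (5) also hold for the opposite orientation of $\mathcal C$.

## 3 Controller Design for Dubins Vehicles

The controller consists of a tracker, an alignment maneuver that initializes it, and a supervisor that restarts it when necessary.

### 3.1 The one-bit tracker

The parameters are an integer $n\ge2$, numbers $h,b>0$ and $\lambda,\beta\ge0$, and an initial curvature estimate $\hat\kappa$. Time is counted from the start of the tracker. The sampling instants are $t_0=0$ and $t_{k+1}=t_k+h_k$. The periods and quantization steps are
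$$h_k=\frac{h}{1+\lambda hk},\qquad \delta_k=b\,h_k^2\,e^{-k/(400n^2)}+\beta h_k^m. \tag{6}$$
Note that $t_k\to\infty$, and that $h_k$, $\delta_k$ and $\delta_k/h_k^2$ are nonincreasing.

The tracker generates a scalar signal $X(t)$ with $X(0)=0$. At time $t_k$, it reads $q_k=q(t_k)$ and stores
$$z_k=X(t_k)-\delta_kq_k. \tag{7}$$
For $-1\le k<64$, let $P_k(t)=\hat\kappa t^2/2$. For $k\ge64$, let $n_k=\min\{n,\lfloor\sqrt k/4\rfloor\}$, and let $P_k$ be the polynomial of degree at most $n_k$ with
$$P_k(t_{k-16j^2})=z_{k-16j^2},\qquad j=0,\dots,n_k. \tag{8}$$
On $[t_k,t_{k+1}]$, the control is
$$\omega=\ddot X,\qquad X(t)=P_{k-1}(t)+\chi\Big(\frac{t-t_k}{h_k}\Big)\big(P_k(t)-P_{k-1}(t)\big), \tag{9}$$
where $\chi(\tau)=10\tau^3-15\tau^4+6\tau^5$. On $[0,1]$, $\chi$ increases from $0$ to $1$, with $|\chi'|\le2$ and $|\chi''|\le6$. Both derivatives vanish at the endpoints, so $\omega$ is continuous.

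To explain the design, let $Y=X-y$. By (5), $\ddot Y$ is close to $\kappa$, so $Y$ is locally close to a polynomial. The bit is the sign of $X-Y$. Hence, if $X(t_k)$ is within $2\delta_k$ of $Y(t_k)$, then $z_k$ is within $\delta_k$ of it. Each bit thus halves the error bound, while the extrapolation (8) multiplies it by less than $1.4$.

**Remark 2.** The tracker needs only a counter and the last $16n^2+2$ values of $z_k$. For $n=2$, $\lambda=0$ and $k\ge64$, it gives
$$X(t_{k+1})=\tfrac{1105}{1024}z_k-\tfrac{65}{768}z_{k-16}+\tfrac{17}{3072}z_{k-64}.$$

### 3.2 The alignment maneuver

By integrating its commands, the vehicle knows its pose in its initial body frame. Any two poses can be joined by at most three straight segments and arcs of unit radius (Dubins 1957). To *probe* a point, the vehicle flies one full unit circle, follows such a path to the point, and reads the bit there. Given two points with different bits, it proceeds as follows.

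- **(A1)** Bisect the segment between them, keeping different bits at its ends, until its length is at most $h^3$. Let $\boldsymbol a$ be an endpoint. Then $\operatorname{dist}(\boldsymbol a,\mathcal L)\le h^3$.
- **(A2)** Probe four equally spaced points on the circle of radius $h$ around $\boldsymbol a$. Select two quarter arcs whose end bits, in counterclockwise order, are $(-1,1)$ and $(1,-1)$. Bisect them to length at most $h^3$, and let $\boldsymbol a_+$ and $\boldsymbol a_-$ be respective endpoints.
- **(A3)** Fly to $\boldsymbol a$, arriving with heading along $\boldsymbol a_+-\boldsymbol a_-$. Set $\hat\kappa=\boldsymbol\nu'(\boldsymbol a_++\boldsymbol a_--2\boldsymbol a)/h^2$, where $\boldsymbol\nu$ is the left unit normal of this heading.

The alignment *fails* if the four bits in (A2) agree or if $\boldsymbol a_+=\boldsymbol a_-$.

The *basic controller* probes a fixed dense sequence of points until it has seen both bits. It then aligns and runs the tracker forever. Under Assumption 1 the search ends, because $\{F>s_d\}$ and $\{F<s_d\}$ are nonempty open sets.

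### 3.3 The supervisor

The *supervised controller* removes the need for tuning. Fix $\lambda>0$ and $n=\max\{2,m-1\}$. Enumerate all tuples $(\boldsymbol p_1,\boldsymbol p_2,h,b,\beta)$ in which the points have rational coordinates in the initial body frame and $h,b,\beta$ are positive rationals.

The tuples are tried in order. In one *attempt*, the vehicle probes $\boldsymbol p_1$ and $\boldsymbol p_2$, aligns, and starts the tracker. The attempt is abandoned if the two bits agree, if the alignment fails, or if one of the following *alarms* occurs at some $t_k$.

- **(S1)** $|\ddot X|>1$ somewhere on $[t_k,t_{k+1}]$.
- **(S2)** $|P_k-P_{k-1}|>14\delta_k$ somewhere on $[t_k,t_{k+1}]$.
- **(S3)** The tracker has read $120n^2$ equal bits in a row.

All three can be evaluated at $t_k$, before (9) is applied. Hence $|\omega|\le1$ at all times.

**Remark 3.** Some open-loop search is unavoidable, since Assumption 1 allows $F$ to be locally constant outside a thin tube around $\mathcal L$. The integrated pose is used only for probing and alignment. In Theorem 8, it therefore affects the control only during a finite time.

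## 4 The Isoline Tracking in Circular Fields

Let $F(\boldsymbol p)=f(\|\boldsymbol p-\boldsymbol p_o\|)$, where $f$ is continuous and strictly decreasing, and let $f(r_d)=s_d$. This includes the circular field of Dong & You (2020). Here a fixed sampling period already gives global and exact tracking.

**Proposition 4.** *Let $r_d>1$, and choose $n=2$, $\lambda=\beta=0$ and $0<b\le(1-1/r_d)/2500$. For every sufficiently small $h$ and every initial pose, the basic controller satisfies $|\omega|\le1$ and starts the tracker in finite time. From then on,*
$$\big|\,\|\boldsymbol p(t)-\boldsymbol p_o\|-r_d\big|\le7bh^2e^{-k/1600},\qquad |\omega(t)-1/r_d|\le150\,b\,e^{-k/1600}$$
*for $t\in[kh,(k+1)h]$ and all $k\ge0$.*

**Proof.** The bits are those of the field $s_d+r_d^2-\|\boldsymbol p-\boldsymbol p_o\|^2$. This field satisfies Assumption 1 with $m=3$, $\kappa\equiv1/r_d$ and $M_1=0$. Apply Proposition 5(a) below with $\beta=0$. ∎

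## 5 The Isoline Tracking in Smooth Fields

### 5.1 The basic controller

We first give conditions under which one run of the tracker succeeds.

**Proposition 5.** *Let Assumption 1 hold, and let $\mathcal C$ be an admissible component. Put $\bar d=(1-\kappa^*)/2500$ and fix $0<b\le\bar d$. Consider either of the following cases.*

*(a) $n=\max\{2,m-1\}$, and $\lambda\ge0$ and $\beta$ are fixed, with*
$$0<\beta\le\bar d\ \text{ if } m=2,\qquad \beta\ge48(20n^2)^mM_{m-2}\ \text{ if } m\ge3.$$

*(b) $F$ is real analytic near $\mathcal C$, $\lambda=0$, $n=\lfloor c/\sqrt h\rfloor$ and $\beta=h^{-m}e^{-n}$. Here $c>0$ is fixed below a threshold that depends on $\mathcal C$.*

*Then the following holds for all sufficiently small $h$. If (A1) ends within $h^3$ of $\mathcal C$, the alignment does not fail, the tracker satisfies $|\omega|<1$, and on every $[t_k,t_{k+1}]$,*
$$|y|\le7\delta_k,\qquad |\dot y|\le35\delta_k/h_k,\qquad |\omega-\kappa(\ell)|\le150\delta_k/h_k^2. \tag{10}$$
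*In case (a), no alarm occurs.*

**Proof.** The proof is given in the Appendix. ∎

**Corollary 6.** *Let Assumption 1 hold and let all components be admissible. Take $\lambda=0$, parameters that satisfy Proposition 5 for every component, and a sufficiently small $h$. From every initial pose, the basic controller achieves*
$$\limsup_{t\to\infty}\operatorname{dist}(\boldsymbol p(t),\mathcal L)\le\begin{cases}7\beta h^m&\text{in case (a)},\\ 20e^{-c/\sqrt h}&\text{in case (b)}.\end{cases}$$

**Proof.** Step (A1) ends within $h^3$ of one of finitely many components. Use (10) and $\delta_k\to\beta h^m$. ∎

**Remark 7.** The proof of Proposition 5 allows the tracker's bit $q_k$ to be wrong whenever $|y(t_k)|\le\delta_k/10$. For $\lambda=0$ and $\beta>0$, the tracker therefore tolerates arbitrary bit errors in a fixed band around the isoline.

### 5.2 The supervised controller for exact tracking

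The following is our main result.

**Theorem 8.** *Fix an integer $m\ge2$ and $\lambda>0$. Let $F$ be any field that satisfies Assumption 1 and has at least one admissible component. From every initial pose, the supervised controller has the following properties.*

*(a) It satisfies $|\omega|\le1$ and makes finitely many attempts, and $\omega$ has finitely many discontinuities.*

*(b) It reads $O(e^{\lambda t})$ bits during $[0,t]$.*

*(c) The vehicle converges to one component of $\mathcal L$. With this component oriented in the direction of travel, $\dot\ell\to1$ and*
$$|s-s_d|+|y|=O(e^{-m\lambda t}),\qquad \phi=O(e^{-(m-1)\lambda t}),\qquad \omega-\kappa(\ell)=O(e^{-(m-2)\lambda t}).$$

*The implied constants depend on the field and the initial pose. The controller does not.*

The supervisor may settle on an attempt that Proposition 5 does not cover. We therefore show first that the absence of alarms is enough by itself. For an interval $J$, write
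$$\|f\|_{k,J}=\max_{i=0,1,2}\ \sup_J\ h_k^i|f^{(i)}|.$$

**Lemma 9.** *Let Assumption 1 hold, $\lambda>0$ and $n=\max\{2,m-1\}$. If a run of the tracker never raises an alarm, the vehicle eventually stays in the tube of one component. For one orientation of this component and all large $k$, we have $|\phi|<\pi/2$ on $[t_k,t_{k+1}]$ and $\|y\|_{k,[t_k,t_{k+1}]}=O(h_k^m)$.*

**Proof.** Let $N=120n^2$. In this proof, $C$ denotes constants independent of $k$, and $k$ is large.

Since (S3) never occurs, the vehicle meets $\mathcal L$ during every interval $[t_i,t_{i+N-1}]$. As $h_i\to0$, (3) holds, and the vehicle eventually stays in one tube.

Let $J=[t_k,t_{k+(n+1)N}]$ and $\|\cdot\|=\|\cdot\|_{k,J}$. All sampling periods in $J$ lie in $[h_k/2,h_k]$. For $i=0,\dots,n$, choose a zero $\tau_i$ of $y$ in $[t_{k+iN},t_{k+(i+1)N-1}]$. These zeros are at least $h_k/2$ apart.

Since (S1) never occurs, (4) gives $|\ddot y|\le1+2\kappa^*$. By Rolle's theorem, $|\dot y|\le Ch_k$ on $J$. Thus $\cos\phi$ eventually has a fixed sign, and we orient the component so that it is positive. Then (5) applies, and $\sup_JE\le C\|y\|$.

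Let $[t_i,t_{i+1}]\subset J$. Since (S2) never occurs, $|P_i-P_{i-1}|\le14\delta_k$ on this interval, whose length is at least a fixed fraction of that of $J$. Equivalence of norms on polynomials of degree at most $n$ gives $\|P_i-P_{i-1}\|\le C\delta_k$. Summing over $i$ and using (9), we obtain
$$\|X-P_k\|\le C\delta_k\le Ch_k^m. \tag{11}$$
The last inequality holds because $h_k$ is of order $1/k$, while the first term of $\delta_k$ decays geometrically.

Now let $Y=X-y$. By (5), on $J$,
$$\ddot Y=\kappa(\ell(t))+O(\|y\|),\qquad \ell(t)=\ell(t_k)+t-t_k+O(h_k\|y\|).$$
Hence $\ddot Y$ is within $C(h_k^{m-2}+\|y\|)$ of a polynomial of degree at most $n-2$. For $m=2$, take the zero polynomial. For $m\ge3$, take the Taylor polynomial of degree $m-3$ of $\kappa(\ell(t_k)+t-t_k)$. Integrating twice and using (11), we get
$$y=Q+G,\qquad \|G\|\le C(h_k^m+h_k^2\|y\|),$$
where $Q$ is a polynomial of degree at most $n$.

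At the $n+1$ separated points $\tau_i$, we have $Q(\tau_i)=-G(\tau_i)$. Lagrange's formula gives $\|Q\|\le C\|G\|$. Therefore $\|y\|\le Ch_k^m+Ch_k^2\|y\|$, and the last term is absorbed for large $k$. ∎

**Proof of Theorem 8.** Let $\mathcal C$ be admissible. Choose rational points $\boldsymbol p_1,\boldsymbol p_2$ on opposite sides of $\mathcal C$, in a disc contained in its tube. Then (A1) ends within $h^3$ of $\mathcal C$. Choose positive rationals $b,\beta$ as in Proposition 5(a), and then a sufficiently small rational $h$. The attempt with this tuple, if it is reached, is never abandoned.

Every abandoned attempt takes finite time. Hence there is a last attempt, whose tracker starts at a finite time and never raises an alarm. Only finitely many Dubins paths are flown before that, which proves (a).

For the last run, comparison with an integral gives
$$\ln(1+\lambda hk)\le\lambda t_k\le\ln(1+\lambda hk)+\lambda h.$$
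Thus $k=O(e^{\lambda t_k})$ and $h_k=O(e^{-\lambda t_k})$. The first estimate proves (b). The second, together with Lemma 9, (4) and (5), proves (c). ∎

**Remark 10.** If the turn rate is unconstrained, as in Dong & You (2020), admissibility can be dropped. Append a positive integer $\bar\omega$ to each tuple, and run that attempt in the corresponding units, with $\lambda$ converted accordingly. Every component is admissible for large $\bar\omega$, so the same proof applies. Exact tracking from every pose then holds under Assumption 1 alone, with a turn rate that is bounded along each trajectory.

## 6 The Limits of Isoline Tracking

A vehicle that stays exactly on the isoline needs $\kappa^*\le1$ (Matveev et al. 2015, Proposition 4.1). The same is true of asymptotic tracking.

**Proposition 11.** *Let Assumption 1 hold. If some trajectory of (1) satisfies (3), then some component has $\kappa^*\le1$.*

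**Proof.** The trajectory eventually stays in one tube, where $y\to0$ and $\ddot y$ is bounded. By Barbalat's lemma, $\dot y\to0$. For a suitable orientation, $\phi\to0$ and $\dot\ell\to1$. Fix $\ell_1<\ell_2$, and integrate $\dot\phi=\omega-\kappa\dot\ell$ over successive passages along the arc $[\ell_1,\ell_2]$. In the limit, $|\int_{\ell_1}^{\ell_2}\kappa\,d\ell|\le\ell_2-\ell_1$. Since $\kappa$ is continuous, $|\kappa|\le1$. ∎

Next, consider any deterministic causal controller for (1) that learns about the field only through samples at the position of the vehicle. It may know its pose and choose the sampling instants. Each sample may reveal $F$ and all its derivatives up to order $m$. Let $\mathcal F$ be the class of fields that satisfy Assumption 1 and whose isoline is a single admissible curve.

**Proposition 12.** *Fix an initial pose. Suppose that, in each field of $\mathcal F$, such a controller takes $O(e^{\lambda t})$ samples during $[0,t]$. For every positive function $\eta(t)=o(e^{-m\lambda t})$, there is a field in $\mathcal F$ for which*
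$$\limsup_{t\to\infty}|s(t)-s_d|/\eta(t)=\infty.$$

**Proof.** We use the standard device of hiding bumps between sample points. The isoline of $F_0=s_d+4-\|\boldsymbol p\|^2$ is a circle of curvature $1/2$. By the implicit function theorem, there is $\epsilon_0>0$ such that $F_0+g\in\mathcal F$ whenever $\|g\|_{C^m}\le\epsilon_0$. Fix a smooth $\psi$ with compact support in the open unit disc, such that $0\le\psi\le\psi(0)$, $\psi(0)>0$ and $\|\psi\|_{C^m}\le1$.

Set $T_0=0$ and $H_0=1$. Given $F_{i-1}$, $T_{i-1}$ and $H_{i-1}$, choose $0<\epsilon_i\le2^{-i}\epsilon_0$ with $\epsilon_i\psi(0)\le H_{i-1}/4$. Run the controller in $F_{i-1}$. For a time $T_i\ge T_{i-1}+1$ to be fixed, let $N_i$ be the number of samples during $[0,T_i+1]$. Then $N_i\le C_ie^{\lambda T_i}$, with $C_i$ independent of $T_i$.

The projection of $\boldsymbol p([T_i,T_i+1])$ onto the heading at time $T_i$ has length at least $\sin1>1/2$. Hence there is $\tau_i\in[T_i,T_i+1]$ such that $\boldsymbol p(\tau_i)$ is at distance at least $r_i=1/(4N_i+4)$ from all $N_i$ sample points. Put
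$$F_i(\boldsymbol p)=F_{i-1}(\boldsymbol p)\pm\epsilon_ir_i^m\,\psi\Big(\frac{\boldsymbol p-\boldsymbol p(\tau_i)}{r_i}\Big),\qquad H_i=\epsilon_ir_i^m\psi(0).$$
Choose the sign so that $|F_i(\boldsymbol p(\tau_i))-s_d|\ge H_i$. Since $\eta=o(e^{-m\lambda t})$, we can take $T_i$ so large that $H_i\ge i\,\eta(\tau_i)$.

The $i$th bump has $C^m$ norm at most $\epsilon_i$, so each $F_i$ and the limit $F$ belong to $\mathcal F$. By induction, every bump of index $j\ge i$ vanishes near all points sampled up to time $T_i+1$. The runs in $F$ and $F_{i-1}$ therefore coincide on $[0,T_i+1]$. Since $H_j\le H_{j-1}/4$, the run in $F$ satisfies
$$|s(\tau_i)-s_d|\ge H_i-\sum_{j>i}H_j\ge\tfrac23\,i\,\eta(\tau_i).$$
This proves the claim. ∎

Thus neither finer measurements nor GPS can improve the rate in Theorem 8 with the same order of samples.

## 7 Extension to Other Vehicles

The reductions of Dong & You (2020, Section 6) also apply to our controllers. For a single integrator $\dot{\boldsymbol p}=\boldsymbol v$, keep $\theta$ as an internal state with $\dot\theta=\omega$, and apply $\boldsymbol v=v[\cos\theta,\sin\theta]'$. For a double integrator with velocity $[v_x,v_y]'$ and initial speed $v$, apply the acceleration $\omega[-v_y,v_x]'$. This preserves the speed, turns the velocity at rate $\omega$, and has norm at most $v\bar\omega$.

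In both cases the position satisfies (1). Hence Proposition 4, Corollary 6 and Theorem 8 hold for these vehicles.

## 8 Conclusion

A Dubins vehicle can track a compact regular isoline of a static field exactly, from every pose, using one-bit samples. It suffices that one component has curvature strictly below the turning limit. The rate is optimal among deterministic controllers with the same order of samples. We have not treated the borderline case $\kappa^*=1$, moving fields or wind. The constants are conservative, and the exhaustive supervisor is designed for generality rather than for a short transient.

## Appendix. Proof of Proposition 5

Lemmas 13 and 14 bound the extrapolation gain and the alignment error. Lemma 15 bounds the error caused by the shape of the curve and the nonlinear kinematics. Lemma 16 closes the loop, and Lemma 17 excludes (S3). Until the last step, the tracker is run with its alarms ignored. The constants $C$ depend on the field and $\mathcal C$, but not on $n$, $h$ or $k$.

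For $k\ge64$, let $\Pi_k$ denote interpolation at the nodes of (8). Let $L_{k,j}(\tau)$ be its Lagrange basis in the variable $\tau=(t-t_k)/h_k$. The first lemma adapts the estimate of Güntürk (2003) to nonuniform nodes and to derivatives.

**Lemma 13.** *For $k\ge64$, $0\le\tau\le2$ and $i=0,1,2$,*
$$\sum_j|L_{k,j}(1)|\le1.4,\qquad \sum_j|L_{k,j}^{(i)}(\tau)|\le5.$$

**Proof.** The nodes are $\tau=-x_j$, where $x_j=(t_k-t_{k-16j^2})/h_k$. Since the periods are nonincreasing, $x_j\ge16j^2$, and $x_j/j^2$ is nondecreasing for $j\ge1$. With products over $1\le l\le n_k$,
$$L_{k,0}(\tau)=\prod_l\Big(1+\frac\tau{x_l}\Big),\qquad L_{k,j}(\tau)=-\frac{\tau}{x_j}\prod_{l\ne j}\frac{1+\tau/x_l}{1-x_j/x_l}\quad(j\ge1).$$
The monotonicity gives $|1-x_j/x_l|\ge|1-j^2/l^2|$. Moreover,
$$\prod_{l\ne j}\frac{l^2}{|l^2-j^2|}=\frac{2(n_k!)^2}{(n_k-j)!\,(n_k+j)!}\le2.$$
Using $\sum_{l\ge1} l^{-2}=\pi^2/6$, we obtain for $\tau\ge0$
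$$\sum_j|L_{k,j}(\tau)|\le e^{\pi^2\tau/96}\big(1+\pi^2\tau/48\big).$$
This is less than $1.4$ at $\tau=1$ and less than $2.5$ at $\tau=3$. The coefficients of each $L_{k,j}$ have a common sign. Taylor expansion at $\tau\in[0,2]$ therefore gives $|L_{k,j}^{(i)}(\tau)|\le i!\,|L_{k,j}(\tau+1)|\le2|L_{k,j}(3)|$. ∎

Define
$$\mu(h)=h+\max_{|\ell-\ell'|\le h}|\kappa(\ell)-\kappa(\ell')|.$$
Then $\mu$ is increasing, $\mu(h)\to0$ as $h\to0$, and $\mu(jh)\le j\mu(h)$ for positive integers $j$.

**Lemma 14.** *If $h$ is sufficiently small and $\operatorname{dist}(\boldsymbol a,\mathcal C)\le h^3$, the alignment does not fail, and*
$$|y(0)|\le h^3,\qquad |\phi(0)|\le Ch\mu(h),\qquad |\hat\kappa-\kappa(\ell(0))|\le C\mu(h).$$

**Proof.** Put the origin at $\boldsymbol a$, with axes along the tangent and normal at $\ell(0)$, and let $\kappa_0=\kappa(\ell(0))$. In a neighborhood of uniform size, $\mathcal L$ is the graph of a function $g$, with $F>s_d$ above it. We have $|g(0)|\le h^3$, $g'(0)=0$ and $g''=\kappa(1+g'^2)^{3/2}$. Hence, for $|x|\le h$,
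$$g'(x)=O(h),\qquad g(x)=\kappa_0x^2/2+O(h^2\mu(h)).$$

On the circle of (A2), $F-s_d$ has the sign of $h\sin\vartheta-g(h\cos\vartheta)$. This function can vanish only where $\sin\vartheta=O(h)$, and there its derivative has the sign of $\cos\vartheta$. It thus has exactly two zeros, an upward one near $0$ and a downward one near $\pi$. Both bits occur among the four probes, and the bisections give
$$\boldsymbol a_\pm=[\pm h,\ \kappa_0h^2/2]'+O(h^2\mu(h)).$$
Substitution in (A3) proves the claim. ∎

From now on, we assume the conclusion of Lemma 14 and the conditions
$$\delta_i\le1.1\delta_k\ \ (0\le k-i\le17n^2),\qquad 20n^2h\le1,\qquad \delta_0\le\min\{2\bar dh^2,\ \rho/10\}. \tag{12}$$
They are verified at the end. Since $\delta_k/h_k^2$ is nonincreasing, they imply $\delta_k/h_k^2\le2\bar d\le1/1250$, and $h_i\le1.1h_k$ for the indices in (12).

Call $T>0$ *safe* if, on $[0,T]$, the vehicle is in the tube, $|\phi|\le\pi/2$, $|\omega|\le1$, and
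$$E\le10\delta_k\quad\text{on }[t_k,t_{k+1}]\cap[0,T]\text{ for every }k.$$
For a safe $T$ and $t_k\le T$, let $I_k=[t_k,t_{k+2}]\cap[0,T]$, and define
$$Y=X-y,\qquad u_k=y(t_k)-\delta_kq_k,\qquad R_k=\begin{cases}P_k-Y,&k<64,\\ \Pi_kY-Y,&k\ge64.\end{cases}$$
By (7), $z_k=Y(t_k)+u_k$. With the convention $\Pi_ku=0$ for $k<64$, it follows that
$$P_k-Y=\Pi_ku+R_k. \tag{13}$$

**Lemma 15.** *Let $T$ be safe and $t_k\le T$. For $k<64$,*
$$\|R_k\|_{k,I_k}\le Ch^2(\mu(h)+\delta_0). \tag{14}$$
*For $k\ge64$, put $w_k=20n_k^2h_k$. Then*
$$\|R_k\|_{k,I_k}\le6w_k^2(\eta_k+C\delta_k) \tag{15}$$
*with $\eta_k=2\mu(w_k)$. If $\kappa\in C^j$ and $1\le j\le n_k-1$, then (15) also holds with $\eta_k=M_jw_k^j$.*

**Proof.** For $k<64$, we have $R_k(0)=y(0)$, $\dot R_k(0)=\dot y(0)$ and $\ddot R_k=\hat\kappa-\ddot Y$. By (5) and Lemma 14, $|\ddot R_k|\le C(\mu(h)+\delta_0)$ on $[0,65h]\cap[0,T]$. Integration gives (14).

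For $k\ge64$, the interval $J=[t_{k-16n_k^2},t_{k+2}]\cap[0,T]$ has length at most $w_k\le1$, and $E\le11\delta_k$ on it. By (5), on $J$,
$$|\ddot Y-\kappa(\ell(t))|\le33\delta_k,\qquad |\ell(t)-\ell(t_k)|\le2w_k,\qquad |\ell(t)-\ell(t_k)-(t-t_k)|\le33\delta_k.$$
Thus $\ddot Y$ is within $2\mu(w_k)+33\delta_k$ of the constant $\kappa(\ell(t_k))$. If $\kappa\in C^j$, it is also within $M_jw_k^j+33(1+M_1)\delta_k$ of the Taylor polynomial of degree $j-1$ of $\kappa(\ell(t_k)+t-t_k)$.

In either case, integrating twice from $t_k$ gives $Y=Q+D$, where $Q$ is a polynomial of degree at most $n_k$ and $\|D\|_{k,J}\le w_k^2(\eta_k+C\delta_k)$. Since $R_k=\Pi_kD-D$, Lemma 13 gives (15). ∎

**Lemma 16.** *Suppose that some $T>0$ is safe, and that for every safe $T$,*
$$\|R_k\|_{k,I_k}\le\delta_k/4\quad\text{whenever }t_k\le T. \tag{16}$$
*Then every $T>0$ is safe, $|\omega|<1$, and (10) holds. Moreover, $|u_k|\le1.1\delta_k$, and $|P_k-P_{k-1}|\le14\delta_k$ on $[t_k,t_{k+1}]$, for all $k\ge0$.*

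**Proof.** Fix a safe $T$. If $|y(t_k)|\le2\delta_k$, a correct bit gives $|u_k|=\big||y(t_k)|-\delta_k\big|\le\delta_k$. A wrong bit as in Remark 7 gives $|u_k|\le1.1\delta_k$.

We show by induction that $|y(t_k)|\le2\delta_k$ for $t_k\le T$. For $k=0$, this follows from $y(0)=R_0(0)$. Suppose that it holds up to $k$, and that $t_{k+1}\le T$. Since $X(t_{k+1})=P_k(t_{k+1})$, Lemma 13, (12), (13) and (16) give
$$|y(t_{k+1})|\le(1.4\cdot1.21+0.275)\,\delta_{k+1}<2\delta_{k+1}.$$
Hence $|u_k|\le1.1\delta_k$ whenever $t_k\le T$.

The same facts give
$$\|P_k-Y\|_{k,I_k}\le(5\cdot1.21+0.25)\,\delta_k=6.3\delta_k.$$
On $J=[t_k,t_{k+1}]\cap[0,T]$, both $\|P_k-Y\|_{k,J}$ and $\|P_{k-1}-Y\|_{k,J}$ are therefore at most $7\delta_k$. For $k=0$, this uses $P_{-1}=P_0$. In particular, $|P_k-P_{k-1}|\le14\delta_k$ on $J$. By (9),
$$y=(1-\chi)(P_{k-1}-Y)+\chi\,(P_k-Y).$$
Differentiating and using the bounds on $\chi$, we get
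$$|y|\le7\delta_k,\qquad h_k|\dot y|\le(7+28)\delta_k,\qquad h_k^2|\ddot y|\le(7+56+84)\delta_k.$$
Consequently, $E\le7\delta_k+1225\delta_k^2/h_k^2\le8\delta_k$. By (5) and $h\le1/80$,
$$|\omega-\kappa|\le147\delta_k/h_k^2+24\delta_k\le150\delta_k/h_k^2.$$
This proves (10) up to time $T$. It also gives
$$|y|\le0.7\rho,\qquad |\sin\phi|\le\tfrac12,\qquad |\omega|\le\kappa^*+300\bar d<1,\qquad E\le8.8\delta_{k+1}.$$

Suppose that the supremum $T^*$ of the safe times were finite. By continuity, these bounds would hold at $T^*$. They are strictly stronger than the conditions that define safety, so a larger time would be safe. This is a contradiction. ∎

**Lemma 17.** *Fix $n$ and $\lambda$, and let the hypotheses of Lemma 16 hold. If $h$ is sufficiently small, no $120n^2$ consecutive bits are equal.*

**Proof.** Let $k\ge16n^2$, so that $n_k=n$. Evaluating (13) at $t_{k+1}$ gives
$$\delta_{k+1}q_{k+1}=\sum_jL_{k,j}(1)\,u_{k-16j^2}-u_{k+1}+R_k(t_{k+1}).$$
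Let $\alpha_j$ be the value of $L_{k,j}(1)$ for $\lambda=0$. Then $\sum_j\alpha_j=1$ and $\sum_j|\alpha_j|\le1.4$.

Since $1\le h_i/h_k\le1+\lambda h(k-i)$ for $i\le k$, we have $L_{k,j}(1)\to\alpha_j$ as $h\to0$, uniformly in $k$. Together with (12), this gives, for small $h$,
$$\sum_j\big|L_{k,j}(1)\,\delta_{k-16j^2}/\delta_{k+1}-\alpha_j\big|\le0.2.$$
Put $\xi_k=u_k/\delta_k$, so that $|\xi_k|\le1.1$. Then
$$\Big|q_{k+1}-\sum_j\alpha_j(\xi_{k-16j^2}-\xi_{k+1})\Big|\le0.22+0.275<\tfrac12.$$
Sum over $N$ consecutive values of $k\ge16n^2$. The differences telescope, and
$$\Big|\sum_kq_{k+1}\Big|\le1.4\cdot2.2\,(16n^2+1)+N/2\le51n^2+N/2.$$
If these $N$ bits are equal, then $N\le102n^2$. However, any $120n^2$ consecutive bits include at least $103n^2$ with index greater than $16n^2$. ∎

**Proof of Proposition 5.** We first verify (12) for small $h$. For the indices there,
$$\delta_i/\delta_k\le e^{17/400}(1+17n^2\lambda h)^m\le1.1.$$
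In case (a), $20n^2h\to0$. In case (b), $20n^2h\le20c^2\le1$ for small $c$. The ratio $\delta_0/h^2$ equals $b+\beta\le2\bar d$ in case (a) with $m=2$, and tends to $b$ otherwise. Hence (12) holds.

By Lemma 14, $E(0)=o(h^2)$ and $|\omega(0)|=|\hat\kappa|<1$. Since $\delta_0\ge bh^2$, some $T>0$ is safe.

It remains to verify (16). For $k<16n^2$, we have $\delta_k\ge bh^2/1.1$. Thus (14) gives (16) for $k<64$. In (15), we have $6Cw_k^2\le1/8$ for small $h$ in case (a), and for small $c$ in case (b). It therefore suffices to show that
$$6w_k^2\eta_k\le\delta_k/8\qquad(k\ge64). \tag{17}$$

*Case (a).* If $k<16n^2$ or $m=2$, take $\eta_k=2\mu(w_k)$. The left side of (17) is at most $12(20n^2)^3h_k^2\mu(h)$. Since $\delta_k/h_k^2$ is at least $b/1.1$ or $\beta$, respectively, (17) holds for small $h$. If $k\ge16n^2$ and $m\ge3$, take $j=m-2=n-1$ in Lemma 15. Then
$$6w_k^2\eta_k=6(20n^2)^mM_{m-2}h_k^m\le\beta h_k^m/8\le\delta_k/8.$$

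*Case (b).* The function $\kappa$ is periodic and real analytic. By Cauchy's estimates, there are $A,a>0$ with $M_j\le Aa^j$ for all $j$. Decrease $c$ so that $20c^2a\le1/e$ and $48eA(20c^2)^2\le1$. Take $j=n_k-1$ in Lemma 15. For $k\ge16n^2$,
$$6w_k^2\eta_k\le6A(20c^2)^2e^{1-n}\le e^{-n}/8\le\delta_k/8.$$
For $64\le k<16n^2$, we have $n_k\ge2$, and
$$6w_k^2\eta_k\le6Aa\,w_k^3e^{2-n_k}=6Aa\,20^3\,n_k^6e^{2-n_k}h^3\le Ch^3.$$
This is at most $\delta_k/8$ for small $h$.

Lemma 16 now gives (10) and $|\omega|<1$, and excludes (S1) and (S2). In case (a), Lemma 17 excludes (S3). ∎
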